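# Weighted tree-compositions and a faster bi-truncation algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank and Király showed how to compute an optimal tree-composition for a finite-valued crossing submodular function on $n$ elements with $O(n^2)$ submodular minimizations. We reduce this number to $n\lceil\log_2 n\rceil$, assuming only that the function is finite on singletons or that a bound on its finite values is known. Within the same bound we either show that the base polyhedron is empty, or optimize a linear function over it and find one tree that contains an optimal tree-composition of every level set of the objective. Every deterministic algorithm needs $n-1$ queries in the worst case.

As an application, we prove a min–max theorem on the least total ascent of a $k$-edge-connected orientation of a $2k$-edge-connected graph with node heights.

*Keywords:* Base-polyhedron, Bi-truncation, Orientation, Submodular function, Tree-composition

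## 1. Introduction

A crossing submodular function $b$ describes its base polyhedron $B(b)$ only indirectly. When $B(b)\ne\emptyset$, the *full truncation*
$$b^\downarrow(Z):=\sup\Big\{\sum_{v\in Z}x(v):x\in B(b)\Big\}$$
is fully submodular and defines the same polyhedron [5,10], but its values have to be computed. Frank expressed them as follows. (Throughout, the ground set $V$ has $n\ge2$ elements and $b(V)=0$. Further definitions are collected in Section 2.)

**Theorem 1.1** ([6]). *If $b$ is crossing submodular, $B(b)\neq\emptyset$ and $\emptyset\ne Z\subset V$, then*
$$b^\downarrow(Z)=\min\Big\{\sum_{X\in\mathcal T}b(X):\mathcal T\text{ a tree-composition of }Z\Big\}.\tag{1}$$

Algorithms for (1) use a *minimizing oracle*. Given $v\in U\subset V$ and $a\in\mathbb R^U$, it returns the minimum of $b(X)-\sum_{u\in X}a(u)$ over $v\in X\subseteq U$, together with a minimizer. Since $b$ is submodular on these sets, a call is one ordinary submodular minimization.

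The bi-truncation algorithm of Frank and Tardos [9], corrected by Naitoh and Fujishige [14], computes $b^\downarrow(Z)$ with $O(n^2)$ minimizations if $b$ is finite-valued, and with $O(n^3)$ otherwise (see [7, Section 5]). Frank and Király [7] proved that a crossing family separating $Z$ from $V-Z$ includes a tree-composition of $Z$. From this they obtained a minimizer of (1) with $O(n^2)$ further calls and $O(n^4)$ other operations. We know of no subquadratic bound on the number of calls, even for deciding whether $B(b)$ is empty. Cutting-plane methods [13] use a near-linear number of separations, but direct separation over $B(b)$ already takes $n$ calls.

We give a near-linear bound for a more general problem. Let $c\in\mathbb R^V$. A *$c$-tree* is a directed tree $T$ whose nodes are the classes of a partition of $V$, such that $c$ is constant on each class and strictly increases along each edge. For an edge $f$, let $\ell(f)$ be this increase. Let $X_f$ be the union of the classes in the component of $T-f$ containing the head of $f$. The tree-compositions of $Z$ are exactly the families $\{X_f:f\in E(T)\}$ given by $\chi_Z$-trees [7, Section 2]. A *level set* of $c$ is a non-empty proper subset of $V$ of the form $\{v:c(v)>t\}$.

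**Theorem 1.2.** *Let $b$ be crossing submodular with $b(V)=0$, and let $c\in\mathbb R^V$. Suppose that $b$ is finite on singletons, or that a bound on the absolute values of its finite values is given. There is a deterministic algorithm that uses at most $n\lceil\log_2n\rceil$ oracle calls, at most $3n$ evaluations of $b$ and $O(n^2\log n)$ other operations, and returns one of the following.*

(a) *A partition or co-partition $\mathcal K$ of $V$ with $\sum_{X\in\mathcal K}b(X)<0$. In this case $B(b)=\emptyset$.*

(b) *A vector $x\in B(b)$, integer if $b$ is integer-valued, and a $c$-tree $T$ such that*
$$\sup\{cz:z\in B(b)\}=\sum_{f\in E(T)}\ell(f)\,b(X_f).\tag{2}$$
*If the supremum is finite, then $x$ attains it. For every level set $Z$ of $c$, the sets $X_f$ of the edges $f$ entering $Z$ form a minimizing tree-composition in* (1).

Taking $c=\chi_Z$ gives the problem of [7]. No initial point of $B(b)$ is required, and the oracle may return any minimizer.

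As a pure min–max relation, (2) can also be derived from the cross-free dual solutions of Edmonds and Giles [2]. The main point of Theorem 1.2 is the number of calls. Like bi-truncation, our algorithm nests one greedy procedure in another. We arrange the inner procedures so that they accept their elements in any order. They can then share their work through a halving scheme that is standard for offline dynamic problems (see, for example, [3]).

Section 3 extends the structural theorem of [7] to $c$-trees. Theorem 1.2 is proved in Section 4, and Section 5 shows that its bound is optimal up to the logarithmic factor. In Section 6 we speed up the orientation algorithm of [7]. Section 7 extends the min–max theorems of [7] from node sets to arbitrary node heights.

## 2. Preliminaries

The sign $\subset$ denotes proper inclusion, and $\chi_X$ is the characteristic vector of $X$. For a vector $x$, a set-function $h$ and a family $\mathcal F$, we write $\widetilde x(X):=\sum_{v\in X}x(v)$ and $\widetilde h(\mathcal F):=\sum_{X\in\mathcal F}h(X)$. All set-functions vanish on $\emptyset$. A *$u\bar v$-set* contains $u$ and avoids $v$.

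Sets $X,Y\subseteq V$ *cross* if none of $X\cap Y$, $X-Y$, $Y-X$ and $V-(X\cup Y)$ is empty. A family is *crossing* if it contains the intersection and the union of any two members that cross. A function $b:2^V\to\mathbb R\cup\{\infty\}$ is *crossing submodular* if
$$b(X)+b(Y)\ge b(X\cap Y)+b(X\cup Y)\quad\text{whenever }X\cap Y\ne\emptyset,\ X\cup Y\ne V.\tag{3}$$
(For nested sets this is trivial.) With our normalization,
$$B(b)=\{x\in\mathbb R^V:\widetilde x(V)=0,\ \widetilde x(X)\le b(X)\text{ for all }X\subset V\}.$$
Any finite value of $b(V)$ reduces to this case: subtract it from the value of each set containing a fixed element.

A *subpartition* of $U$ is a possibly empty family of disjoint non-empty subsets of $U$. A *co-partition* of $V$ consists of the complements of the members of a partition of $V$. A partition or co-partition $\mathcal K$ covers all elements equally often. Hence $x\in B(b)$ implies $0=\sum_{X\in\mathcal K}\widetilde x(X)\le\widetilde b(\mathcal K)$, which justifies the last sentence of Theorem 1.2(a). Fujishige [10] proved that these are the only obstacles to non-emptiness. The proofs below use neither his theorem nor Theorem 1.1.

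Graphs are loopless, and parallel edges are allowed. In a graph $G=(V,E)$, we write $i(X)$ for the number of edges induced by $X$ and $d(X,Y)$ for the number of edges between $X-Y$ and $Y-X$. The number of edges joining different members of a partition $\mathcal P$ is $e(\mathcal P)$. The in-degree function of an orientation is denoted by $\varrho$. An orientation is *$k$-edge-connected* if $\varrho(X)\ge k$ for all $\emptyset\ne X\subset V$.

## 3. Weighted tree-compositions

**Lemma 3.1.** *Let $T$ be a $c$-tree.*

(i) *If $\widetilde x(V)=0$, then $cx=\sum_f\ell(f)\widetilde x(X_f)$.*

(ii) *If $Z$ is a level set of $c$, then the sets $X_f$ of the edges entering $Z$ form a tree-composition of $Z$.*

**Proof.** The vector $\sum_f\ell(f)\chi_{X_f}-c$ is constant on each class and has the same value at both ends of each edge. It is therefore constant, which gives (i). No edge leaves a level set $Z$. Thus contracting the edges that do not enter $Z$ produces a $\chi_Z$-tree, and the remaining edges keep their sets. □

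In particular, the right-hand side of (2) is at least the left-hand side for every $c$-tree.

Call a family *$c$-separating* if it contains a $u\bar v$-set whenever $c(u)>c(v)$. The case $c=\chi_Z$ of the next result is [7, Theorem 3.5].

**Theorem 3.2.** *For every crossing $c$-separating family $\mathcal F$ there is a $c$-tree all of whose sets $X_f$ belong to $\mathcal F$.*

We derive this from a lemma which is also used in the algorithm. Its proof splits classes in the manner of Gomory and Hu [11].

**Lemma 3.3.** *Let $\mathcal F$ be a crossing family on $V=\{v_1,\dots,v_n\}$, where $c(v_1)\le\dots\le c(v_n)$. For each $i$, let $\mathcal P_i\subseteq\mathcal F$ be a subpartition of $V-v_i$ covering $v_{i+1},\dots,v_n$. From $c$ and the $\mathcal P_i$ alone, one can construct in $O(n^2)$ time a $c$-tree all of whose sets belong to $\mathcal F$.*

**Proof.** We maintain a directed tree on the classes of a partition of $V$, starting with the single class $V$. After step $i$ it has three properties:

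1. $\{v_1\},\dots,\{v_i\}$ are classes.
2. Each edge leads from some $\{v_j\}$ with $j\le i$ to a class whose elements all have index greater than $j$.
3. Each set $X_f$ belongs to $\mathcal F$.

In step $i$, let $N$ be the class of $v_i$. Then $N\subseteq\{v_i,\dots,v_n\}$, and every edge at $N$ enters $N$. Deleting $N$ from the tree splits $V-N$ into sets that we call *branches*, one for each of these edges. By property 3, $V-B\in\mathcal F$ for every branch $B$.

For each $P\in\mathcal P_i$ meeting $N$, let $P'$ be the union of $P\cap N$ and the branches included in $P$. We claim that $P'\in\mathcal F$. Suppose that $P$ meets a branch $B$ without including it. Then $P$ and $V-B$ cross: they share $P\cap N$, only $P$ contains $P\cap B$, only $V-B$ contains $v_i$, and both avoid $B-P$. Thus $P-B\in\mathcal F$. This removal changes nothing in $N$ or in the other branches, so we can repeat it until we reach $P'$.

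Now split $N$ into $\{v_i\}$ and the non-empty sets $P\cap N$ with $P\in\mathcal P_i$. Add an edge from $\{v_i\}$ to each such $P\cap N$. The edge that led from a branch $B$ to $N$ gets the head $P\cap N$ if $B\subseteq P'$ for one of these $P$, and the head $\{v_i\}$ otherwise. The old edges keep their sets, and the new edges have the sets $P'$. Hence all three properties hold. The step takes $O(n)$ time.

After step $n$, the function $c$ decreases along no edge. Contracting the edges along which it is constant gives the required $c$-tree. □

**Proof of Theorem 3.2.** Two elements lying in the same members of $\mathcal F$ have the same $c$-value, so we may identify them. Order the resulting elements by increasing $c$, breaking ties by increasing number of members containing them.

Let $i<j$, and suppose that $\mathcal F$ has no $v_j\bar v_i$-set. Then $c(v_i)=c(v_j)$, and $v_j$ lies in strictly fewer members than $v_i$. This contradicts the order. Hence the maximal non-empty members of $\mathcal F$ avoiding $v_i$ cover $v_{i+1},\dots,v_n$. They are disjoint because $\mathcal F$ is crossing, so Lemma 3.3 applies. □

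## 4. Computing the full truncation of $b$

Fix an order with $c(v_1)\le\dots\le c(v_n)$. In the next two lemmas, $b$ is assumed to be finite on singletons. All oracle calls are made in the first one.

**Lemma 4.1.** *With at most $n\lceil\log_2n\rceil$ oracle calls and $O(n^2\log n)$ other operations, one can find $x\in\mathbb R^V$ and families $\mathcal P_1,\dots,\mathcal P_n$ such that $\varepsilon:=\widetilde x(V)$ and $g:=\widetilde x-b$ satisfy the following.*

(A) *$\widetilde g(\mathcal Q)\le\varepsilon$ for every subpartition $\mathcal Q$ of $V$ that does not cover $V$.*

(B) *For each $i$, the family $\mathcal P_i$ is a subpartition of $V-v_i$ covering $v_{i+1},\dots,v_n$, and $\widetilde g(\mathcal P_i)=\varepsilon$.*

*If $b$ is integer-valued, then $x$ is integer.*

**Proof.** We define $x(v_1),\dots,x(v_n)$ in this order and never change a value once it is defined.

A *state* consists of a set $U\subset V$, a vector $y\in\mathbb R^U$, a subpartition $\mathcal P$ of $U$, and a labelling of each element of $U$ as *free* or *capped*. An element may be capped only if its $x$-value is already defined. We require:

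(S1) $\widetilde y(X)\le b(X)$ for all $X\subseteq U$, and $y(u)\le x(u)$ for all capped $u$.

(S2) $\widetilde y(P)=b(P)$ for all $P\in\mathcal P$. Every $u\in U$ not covered by $\mathcal P$ is capped and has $y(u)=x(u)$.

*Insertion.* An element $v\notin U$ with $U+v\ne V$ can be added to a state, with either admissible label, by one oracle call. Compute
$$\mu:=\min\{b(X)-\widetilde y(X-v):v\in X\subseteq U+v\}$$
and a minimizer $X$. The value $\mu$ is finite because $b(\{v\})$ is.

If $v$ is capped and $x(v)\le\mu$, put $y(v):=x(v)$ and keep $\mathcal P$. Otherwise put $y(v):=\mu$, remove from $\mathcal P$ the members that meet $X$, and add their union with $X$ as a new member. Clearly (S1) holds. By (3) and (S1), if two intersecting subsets of $U+v$ satisfy $\widetilde y=b$, then so does their union. Hence (S2) holds as well.

*Recursion.* The procedure receives a non-empty interval $I$ of the order and a state on $V-I$. In this state the elements before $I$ are capped and those after $I$ are free. We start with $I=V$ and the empty state.

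If $I=\{v_i\}$, put
$$x(v_i):=-\widetilde y(V-v_i),\qquad\mathcal P_i:=\mathcal P.$$
Otherwise divide $I$ into a first half $I_1$ and a second half $I_2$, whose sizes differ by at most one, and do the following.

1. Insert the elements of $I_2$ as free elements into a copy of the received state, and call the procedure on $I_1$. This defines $x$ on $I_1$.
2. Insert the elements of $I_1$ as capped elements into another copy of the received state, and call the procedure on $I_2$.

Apart from the recursive calls, these steps make $|I|$ insertions. Intervals at the same depth are disjoint, so there are at most $n\lceil\log_2n\rceil$ insertions in all. Each insertion and each copy takes $O(n)$ operations besides the oracle call. Integrality is preserved throughout.

*Verification.* Let $\mathcal Q$ be a subpartition whose set $W$ of uncovered elements is non-empty, and let $v_i$ be the last element of $W$. Consider the state in which $x(v_i)$ was defined. The members of $\mathcal Q$ are subsets of $V-v_i$, and the elements of $W-v_i$ are capped. By (S1),
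$$-x(v_i)=\widetilde y(V-v_i)\le\widetilde b(\mathcal Q)+\widetilde x(W-v_i).\tag{4}$$
Thus $\varepsilon-\widetilde g(\mathcal Q)=\widetilde x(W)+\widetilde b(\mathcal Q)\ge0$, which is (A).

By (S2), $\mathcal P_i$ covers the free elements $v_{i+1},\dots,v_n$, and (4) holds with equality for $\mathcal Q=\mathcal P_i$. This is (B). □

Applying (A) to the empty family gives $\varepsilon\ge0$. When $\varepsilon$ is positive, an obstacle can be found without further minimization.

**Lemma 4.2.** *If $\varepsilon>0$, then a partition or co-partition $\mathcal K$ of $V$ with $\widetilde b(\mathcal K)<0$ can be found with at most $3n$ evaluations of $b$ and $O(n^2)$ other operations.*

**Proof.** Call a subpartition *full* if it does not cover $V$ and its $\widetilde g$-value is $\varepsilon$. Each $\mathcal P_i$ is full. The function $g$ is finite on the members of a full subpartition, and (A) gives $g(X)\le\varepsilon$ for all $X\subset V$.

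We first record three inequalities. Let $Y_1,\dots,Y_t$ be disjoint sets that all meet $X$, and suppose that $X^+:=X\cup Y_1\cup\dots\cup Y_t\ne V$. Adding the $Y_j$ one at a time and using (3), we get
$$g(X)+\sum_jg(Y_j)\le g(X^+)+\sum_jg(X\cap Y_j).\tag{5}$$
Next let $\mathcal Q$ be full, and let $r$ be an element it does not cover. Then
$$\sum_{P\in\mathcal P}g(P\cap Y)\le g(Y)\quad\text{for every }Y\in\mathcal Q\text{ and every subpartition }\mathcal P,\tag{6}$$
$$g(P)\le\sum_{Y\in\mathcal Q}g(P\cap Y)\quad\text{for every }P\subseteq V-r.\tag{7}$$
For (6), replace $Y$ in $\mathcal Q$ by the non-empty sets $P\cap Y$ and apply (A). For (7), let $P^+$ be the union of $P$ and the members of $\mathcal Q$ meeting it. Replacing these members by $P^+$ leaves $r$ uncovered. By (A), $g(P^+)$ is at most the sum of their values, and (7) follows from (5).

*First phase.* We maintain a full subpartition $\mathcal Q$ and a member $R\in\mathcal Q$ with $g(R)>0$, starting from $\mathcal Q=\mathcal P_1$. An element $v$ is *marked* once we have found a set $X_v\subseteq V-v$ with $g(X_v)=\varepsilon$. While $R$ has an unmarked element $v=v_i$, we perform the following round.

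Choose $r$ not covered by $\mathcal Q$. Let $X$ be the member of $\mathcal P_i$ containing $r$, or $X:=\emptyset$ if there is none. Divide $\mathcal Q-\{R\}$ into the family $\mathcal Q_1$ of members meeting $X$ and the family $\mathcal Q_0$ of the others. Put $X^+:=X\cup\bigcup\mathcal Q_1$ and
$$\mathcal Q':=\{X^+\}\cup\mathcal Q_0\cup\{P\cap R:P\in\mathcal P_i,\ P\ne X\}.$$
Here and below, empty sets are omitted from families. Since $X^+\cap R=X\cap R$, the family $\mathcal Q'$ is a subpartition of $V-v$.

**Claim 4.3.** *$\mathcal Q'$ is full.*

**Proof.** Let $P$ range over $\mathcal P_i$. Apply (5) to $X$ and $\mathcal Q_1$, apply (7) to each $P\ne X$, and then use (6):
$$\begin{aligned}
\varepsilon&=g(X)+\sum_{P\ne X}g(P)\\
&\le g(X^+)-\widetilde g(\mathcal Q_1)+\sum_{Y\in\mathcal Q-\{R\}}\ \sum_Pg(P\cap Y)+\sum_{P\ne X}g(P\cap R)\\
&\le g(X^+)+\widetilde g(\mathcal Q_0)+\sum_{P\ne X}g(P\cap R)=\widetilde g(\mathcal Q').
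\end{aligned}$$
The reverse inequality is (A). □

Evaluate $g(X^+)$. If it equals $\varepsilon$, mark $v$ with $X_v:=X^+$ and end the round. Otherwise $g(X^+)<\varepsilon$. Evaluate $g$ on the non-empty sets $P\cap R$ with $P\in\mathcal P_i$, and use the first case that applies.

*Case 1. $g(P\cap R)>0$ for some $P\ne X$.* Continue with $\mathcal Q'$ and its member $P\cap R$.

*Case 2. $g(X\cap R)\ge g(R)$.* Replace $R$ by $X\cap R$ in $\mathcal Q$. The subpartition remains full by (A).

*Case 3. Neither holds.* Claim 4.3 gives $g(X^+)+\widetilde g(\mathcal Q_0)\ge\varepsilon$. Hence $\mathcal Q_0\ne\emptyset$, and so $X^+\cup R\ne V$. Put
$$\mathcal K:=\begin{cases}\mathcal Q_0\cup\{X^+,R\}&\text{if }X\cap R=\emptyset,\\ \mathcal Q_0\cup\{X^+\cup R\}&\text{otherwise.}\end{cases}$$
This is a subpartition. Using (3) in the second case, we obtain
$$\widetilde g(\mathcal K)\ge\varepsilon+g(R)-g(X\cap R)>\varepsilon.$$
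By (A), $\mathcal K$ is a partition of $V$. Thus $\widetilde b(\mathcal K)=\varepsilon-\widetilde g(\mathcal K)<0$, and we stop.

The set $R$ only shrinks, and each round marks $v$, removes $v$ from $R$, or stops. So there are fewer than $n$ rounds, each taking $O(n)$ time. Choosing the initial $R$ takes fewer than $n$ evaluations, and so do all the sets $X^+$ together. Suppose that a round evaluates $q$ sets $P\cap R$. They are disjoint non-empty subsets of $R-v$, so $q<|R|$, and the round either stops or decreases $|R|$ by at least $q$. These sets therefore account for fewer than $n$ evaluations in all.

*Second phase.* Now all elements of $R$ are marked, and $\mathcal Q$ is no longer needed. While some $v\in R$ has $X_v\cup R\ne V$, replace $R$ by $R\cap X_v$. The two sets meet, since otherwise $\{R,X_v\}$ would violate (A). Hence
$$g(R\cap X_v)\ge g(R)+\varepsilon-g(R\cup X_v)\ge g(R)>0.$$
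Each replacement removes $v$ from $R$. If we maintain the numbers $|V-(X_v\cup R)|$, the loop takes $O(n^2)$ time.

At the end, the sets $V-X_v$ with $v\in R$ are subsets of $R$ and cover $R$. Let $W_1,\dots,W_t$ be the connected components of the hypergraph they form on $R$. If $W,W'\subseteq R$ intersect and $g(V-W)=g(V-W')=\varepsilon$, then (3) and (A) give $g(V-(W\cup W'))=\varepsilon$. Consequently $g(V-W_j)=\varepsilon$ for every $j$.

The co-partition $\mathcal K:=\{R,V-W_1,\dots,V-W_t\}$ covers each element $t$ times. Therefore $\widetilde b(\mathcal K)=t\varepsilon-\widetilde g(\mathcal K)=-g(R)<0$. □

**Proof of Theorem 1.2.** Suppose first that $b$ is finite on singletons, and apply Lemma 4.1. If $\varepsilon>0$, then Lemma 4.2 gives (a).

Let $\varepsilon=0$. By (A) we have $g\le0$, that is, $x\in B(b)$. By (3), the family $\mathcal F:=\{X:g(X)=0\}$ is crossing, and by (B) it includes every $\mathcal P_i$. Lemma 3.3 gives a $c$-tree $T$ with $\widetilde x(X_f)=b(X_f)$ for all $f$. By Lemma 3.1(i), every $z\in B(b)$ satisfies
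$$cz=\sum_f\ell(f)\widetilde z(X_f)\le\sum_f\ell(f)b(X_f)=cx.$$
This proves (2). The same computation, applied to the tree-composition $\mathcal T$ of a level set $Z$ given by Lemma 3.1(ii), shows that $b^\downarrow(Z)=\widetilde x(Z)=\widetilde b(\mathcal T)$. No tree-composition of $Z$ has a smaller value, again by Lemma 3.1(i).

Now suppose that a positive integer $\beta$ bounds the absolute values of the finite values of $b$. Let $b_M$ arise by changing each infinite value on a singleton to $M$. A singleton crosses no set, so $b_M$ is crossing submodular. Its oracle is simulated by one call for $b$ and a comparison with the candidate $\{v\}$. Run the algorithm on $b_M$ with $M:=2n\beta$.

In case (a), $\mathcal K$ has at most $n$ members and a negative value. It therefore contains no modified singleton, and $\widetilde b(\mathcal K)<0$.

In case (b), we have $x\in B(b_M)\subseteq B(b)$. For a level set $Z$ and its tree-composition $\mathcal T$,
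$$\widetilde b_M(\mathcal T)=b_M^\downarrow(Z)\le b^\downarrow(Z)\le\widetilde b(\mathcal T).$$
If $\mathcal T$ contains no modified singleton, then equality holds throughout.

Otherwise $b_M^\downarrow(Z)\ge M-(n-2)\beta>(n-1)\beta$, since a tree-composition has at most $n-1$ members. For every $M'\ge M$ we then also have $b_{M'}^\downarrow(Z)>(n-1)\beta$. Thus a minimizing tree-composition for $b_{M'}$ contains a modified singleton, and $b_{M'}^\downarrow(Z)\ge M'-(n-2)\beta$. Letting $M'\to\infty$ gives $b^\downarrow(Z)=\infty=\widetilde b(\mathcal T)$.

It remains to check (2). If no $X_f$ is a modified singleton, the computation above applies to $b$. Otherwise such an edge $f$ enters a level set, whose $b_{M'}^\downarrow$-value tends to infinity with $M'$. By the case already proved, the maximum of $cz$ over $B(b_{M'})$ is a fixed positive combination of the $b_{M'}^\downarrow$-values of all level sets. Each of these values is non-decreasing in $M'$. Hence both sides of (2) are infinite. □

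## 5. Algorithmic aspect

The bound of Theorem 1.2 can be improved by at most a logarithmic factor, whatever the set $Z$ is. By a *query* we mean an oracle call or an evaluation.

**Theorem 5.1.** *Let $\emptyset\ne Z\subset V$. A deterministic algorithm computing $b^\downarrow(Z)$ makes at least $n-1$ queries in the worst case. This holds even for crossing submodular functions that take values in $\{0,1,\infty\}$ and are finite on singletons.*

**Proof.** Take a $\chi_Z$-tree whose classes are singletons. Let $b$ be $0$ on its $n-1$ sets $X_f$, be $1$ on all other singletons, and be $\infty$ on the remaining non-empty proper subsets. No two sets of finite value cross, so $b$ is crossing submodular. We have $0\in B(b)$, and Lemma 3.1(i) gives $b^\downarrow(Z)=0$.

After fewer than $n-1$ queries, some $X_f$ has been neither returned nor evaluated. Raise its value to $1$. The new function $b'$ is crossing submodular, and all the answers remain correct for it. If $f$ leads from $\{s\}$ to $\{z\}$, then $\chi_{\{z\}}-\chi_{\{s\}}\in B(b')$. Thus $(b')^\downarrow(Z)\ge1$, and the algorithm errs on $b$ or on $b'$. □

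**Remark.** Suppose that $b$ is finite-valued and that $B(b)$ is known to be non-empty. Then $n-q+q\lceil\log_2q\rceil$ calls suffice for a single set $Z$, where $q:=\min\{|Z|,|V-Z|\}$.

Indeed, by passing to $X\mapsto b(V-X)$ and $V-Z$ if necessary, we may assume that $q=|V-Z|$. Make the first division in Lemma 4.1 with $I_1=V-Z$, and stop when the call on $I_1$ returns. A completed run would give $\varepsilon=0$ by Lemma 4.2, so $b^\downarrow(Z)=-\widetilde x(V-Z)$. The first $q$ steps of Lemma 3.3, followed by contraction of the edges inside $V-Z$, give a minimizing tree-composition.

This matches Theorem 5.1 up to a constant factor when $q=O(n/\log n)$. We do not know whether $O(n)$ calls always suffice.

## 6. Orientations

Let $G=(V,E)$ be a graph. Let $h:2^V\to\mathbb Z_+$ satisfy $h(V)=0$ and be *crossing $G$-supermodular*, which means that
$$h(X)+h(Y)\le h(X\cap Y)+h(X\cup Y)+d(X,Y)$$
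for crossing $X,Y$. An orientation *covers* $h$ if $\varrho\ge h$. Frank [4] proved that such an orientation exists if and only if every partition $\mathcal P$ of $V$ satisfies
$$e(\mathcal P)\ge\sum_{P\in\mathcal P}h(P)\quad\text{and}\quad e(\mathcal P)\ge\sum_{P\in\mathcal P}h(V-P).\tag{8}$$
In [7, Section 6], the running time of bi-truncation is given as the best known bound for finding an orientation or a violating partition. Theorem 1.2 saves a factor of order $n/\log n$ in the number of calls.

We use the usual reduction to in-degree vectors. Fix any orientation of $G$, with in-degree function $\varrho_0$, and put $b:=\varrho_0-h$. This function is finite-valued. It is crossing submodular because
$$\varrho_0(X)+\varrho_0(Y)=\varrho_0(X\cap Y)+\varrho_0(X\cup Y)+d(X,Y).$$

**Theorem 6.1.** *Let $G$, $h$ and $b$ be as above, and let $c\in\mathbb R^V$. Within the bounds of Theorem 1.2 and with one additional maximum flow computation, one can find either a partition violating* (8), *or an orientation covering $h$ together with a $c$-tree such that $\varrho(X_f)=h(X_f)$ for every edge $f$ of the tree.*

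**Proof.** The sum of $\varrho_0$ over a partition $\mathcal P$, or over its co-partition, is $e(\mathcal P)$. Hence outcome (a) violates (8).

In outcome (b), put $m(v):=\varrho_0(\{v\})-x(v)$. This integer vector satisfies $\widetilde m(V)=|E|$ and
$$\widetilde m(X)-i(X)=\varrho_0(X)-\widetilde x(X)\ge h(X)\ge0.$$
By Hakimi's theorem [12], an integer vector with $\widetilde m(V)=|E|$ and $\widetilde m\ge i$ is the in-degree vector of an orientation. One maximum flow finds such an orientation. It has $\varrho=\widetilde m-i\ge h$, with equality on the sets $X_f$ because $\widetilde x(X_f)=b(X_f)$. □

**Corollary 6.2.** *Let $G$ be $2k$-edge-connected, where $k\ge1$ is arbitrary, and let $c\in\mathbb R^V$. A $k$-edge-connected orientation and a $c$-tree with $\varrho(X_f)=k$ for all $f$ can be found with $O(n\log n)$ maximum flows, and in deterministic time $n|E|^{1+o(1)}$.*

**Proof.** Take $h(X)=k$ for $\emptyset\ne X\subset V$. Then (8) holds, and each oracle call is a minimum cut computation in a network with $O(|E|)$ edges.

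The values of $b$ and $x$ are integers of absolute value at most $|E|$. By (S2), $\widetilde y(U)$ is a sum of at most $n$ of them, and each $y(v)$ is the difference of two such sums. Thus all capacities are polynomially bounded integers. In such networks a maximum flow can be computed deterministically in time $|E|^{1+o(1)}$ [1]. □

**Remark.** For mixed graphs, and more generally for submodular flows, the obstacles in [6,7] are minimizing tree-compositions of a set $Z$ that violates the cut condition for $b^\downarrow$. Once $Z$ is known, Theorem 1.2 computes the obstacle. It does not speed up the search for $Z$.

## 7. Trees complying with a graph

Regard $c(v)$ as the height of the node $v$. The *ascent* of an orientation $\vec G=(V,\vec E)$ is
$$\operatorname{asc}(\vec G):=\sum_{uv\in\vec E}\max\{0,c(v)-c(u)\}.$$
For $c=\chi_Z$ this is $\varrho(Z)$.

For a $c$-tree $T$, put $\ell(T):=\sum_f\ell(f)$. The *tree path* of $uv\in E$ is the undirected path of $T$ between the classes of $u$ and $v$. Denote its $\ell$-length by $\operatorname{dist}_T(u,v)$, and define the *detour* of $T$ by
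$$\gamma(T):=\frac12\sum_{uv\in E}\big(\operatorname{dist}_T(u,v)-|c(u)-c(v)|\big).$$
The case $c=\chi_Z$ of the following formula is equivalent to [7, Theorem 7.2].

**Theorem 7.1.** *Let $h:2^V\to\mathbb Z_+$ be crossing $G$-supermodular with $h(V)=0$, and suppose that* (8) *holds. For every $c\in\mathbb R^V$,*
$$\min\{\operatorname{asc}(\vec G):\vec G\text{ covers }h\}=\max\Big\{\sum_f\ell(f)h(X_f)-\gamma(T):T\text{ a }c\text{-tree}\Big\}.$$
*The orientation and the tree of Theorem 6.1 attain the two extrema.*

**Proof.** Take any orientation and any $c$-tree. A directed edge $uv$ enters $X_f$ exactly when its tree path, traversed from $u$ to $v$, uses $f$ in the forward direction. The forward and backward lengths of this path have sum $\operatorname{dist}_T(u,v)$ and difference $c(v)-c(u)$. So the forward length is
$$\tfrac12\big(\operatorname{dist}_T(u,v)-|c(u)-c(v)|\big)+\max\{0,c(v)-c(u)\}.$$
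Summing over all edges gives
$$\operatorname{asc}(\vec G)=\sum_f\ell(f)\varrho(X_f)-\gamma(T).$$
This proves $\min\ge\max$, and the pair of Theorem 6.1 gives equality. □

Frank and Király simplified their formula for strongly connected orientations by shrinking part of the tree [7, Claim 7.4]. A local version of their argument works for every $k$ and $c$. A *turn* of $T$ is a pair of edges with a common head or a common tail. An edge of $G$ *makes* the turn if its tree path contains both of them.

**Theorem 7.2.** *Let $G$ be $2k$-edge-connected, $k\ge1$, and let $c\in\mathbb R^V$. Then*
$$\min\{\operatorname{asc}(\vec G):\vec G\ k\text{-edge-connected}\}=\max\{k\,\ell(T)-\gamma(T)\},$$
*where the maximum is taken over the $c$-trees in which each turn is made by at most $k-1$ edges of $G$.*

**Proof.** By Theorem 7.1, the formula holds when $T$ ranges over all $c$-trees. There are finitely many of these, so we can choose a maximizer with $\ell(T)$ minimum.

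Suppose that at least $k$ edges make some turn. Replacing $c$ by $-c$ and reversing $T$ changes neither $\ell(T)$ nor $\gamma(T)$. We may therefore assume that the turn consists of edges $pw$ and $qw$ with $c(p)\le c(q)<c(w)$. Put $\delta:=c(w)-c(q)$.

Replace $pw$ by $pq$, and contract the new edge if $c(p)=c(q)$. The result is a $c$-tree $T'$ with $\ell(T')=\ell(T)-\delta$. The distance between $p$ and $w$ is unchanged, so no distance increases. The tree path of each edge making the turn becomes shorter by $2\delta$. Hence $\gamma(T')\le\gamma(T)-k\delta$. Thus $T'$ is a maximizer of smaller length, a contradiction. □

Say that a $c$-tree *complies with* $G$ if the tree path of every edge of $G$ is a directed path, possibly with no edges. This holds exactly when no turn is made, and it implies $\gamma(T)=0$. The case $k=1$ therefore reads as follows.

**Corollary 7.3.** *For every 2-edge-connected graph $G$ and every $c\in\mathbb R^V$,*
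$$\min\{\operatorname{asc}(\vec G):\vec G\text{ strongly connected}\}=\max\{\ell(T):T\text{ a }c\text{-tree complying with }G\}.\qquad\square$$

If $G$ is bipartite and $c$ is the characteristic vector of a colour class, then $\ell(T)$ is the number of edges of $T$, and compliance means that each tree path is a single edge. In that case Corollary 7.3 is [7, Theorem 7.1], which sharpened a theorem of Frank, Sebő and Tardos [8].

## References

[1] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford, A deterministic almost-linear time algorithm for minimum-cost flow, in: Proceedings of the 64th IEEE Symposium on Foundations of Computer Science, 2023.

[2] J. Edmonds, R. Giles, A min–max relation for submodular functions on graphs, Annals of Discrete Mathematics 1 (1977) 185–204.

[3] D. Eppstein, Offline algorithms for dynamic minimum spanning tree problems, Journal of Algorithms 17 (1994) 237–250.

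[4] A. Frank, On the orientation of graphs, Journal of Combinatorial Theory, Series B 28 (1980) 251–261.

[5] A. Frank, An algorithm for submodular functions on graphs, Annals of Discrete Mathematics 16 (1982) 97–120.

[6] A. Frank, Orientations of graphs and submodular flows, Congressus Numerantium 113 (1996) 111–142.

[7] A. Frank, Cs. Király, Tree-compositions and orientations, Operations Research Letters 41 (2013) 336–342.

[8] A. Frank, A. Sebő, É. Tardos, Covering directed and odd cuts, Mathematical Programming Studies 22 (1984) 99–112.

[9] A. Frank, É. Tardos, Generalized polymatroids and submodular flows, Mathematical Programming 42 (1988) 489–563.

[10] S. Fujishige, Structures of polyhedra determined by submodular functions on crossing families, Mathematical Programming 29 (1984) 125–141.

[11] R.E. Gomory, T.C. Hu, Multi-terminal network flows, Journal of the Society for Industrial and Applied Mathematics 9 (1961) 551–570.

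[12] S.L. Hakimi, On the degrees of the vertices of a directed graph, Journal of the Franklin Institute 279 (1965) 290–308.

[13] Y.T. Lee, A. Sidford, S.C. Wong, A faster cutting plane method and its implications for combinatorial and convex optimization, in: Proceedings of the 56th IEEE Symposium on Foundations of Computer Science, 2015, arXiv:1508.04874.

[14] T. Naitoh, S. Fujishige, A note on the Frank–Tardos bi-truncation algorithm for crossing-submodular functions, Mathematical Programming 53 (1992) 361–363.
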